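\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\ce}{\mathcal E}
\newcommand{\cg}{\mathcal G}
\newcommand{\cn}{\mathcal N}
\newcommand{\cs}{\mathcal S}
\newcommand{\cx}{\mathcal X}
\newcommand{\hc}{\hat\chi}
\newcommand{\tc}{\tilde\chi}
\newcommand{\hl}{\hat\lambda}
\newcommand{\hth}{\hat\theta}
\newcommand{\Aone}{$(\mathcal A1)$}
\newcommand{\Atwo}{$(\mathcal A2)$}
\newcommand{\dbl}{d_{\rm BL}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
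\newtheorem{algo}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Importance sampling for jump processes on fine grids:\\
the exact range of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two stage importance sampling estimator for Gaussian and Poisson inputs is known to
satisfy a central limit theorem with optimal variance when the number of tuned parameters
is fixed. We let the number $p$ of Poisson intensities grow with the sample sizes $m$ and
$n$ of the two stages, and we find exactly when the theorem survives. For nonnegative
payoffs on a regular grid, it holds if and only if the expected number of cells missed by
the first stage is $o(\max(1,p/\sqrt n))$. The payoff need not be continuous, and a moment
of order $2+\gamma$ is enough. A slowly vanishing floor on the intensities extends the
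theorem to any $o(m)$ parameters. For functionals of a L\'evy process, of finite or infinite
activity, the method then attains the smallest variance among all deterministic changes of
the drift and of the jump measure.
\end{abstract}

\section{Introduction}

Path dependent options in jump models are priced by simulation on a time grid. The variance
can be reduced by changing the Brownian drift and the jump intensity on every time step. A
finer grid offers more freedom, but it also leaves more parameters to be learnt from a
preliminary sample. In this work, we determine how fine the grid may be.

Let $G$ be a standard normal vector in $\R^d$. Let $N=(N_1,\dots,N_p)$ have independent
Poisson components with positive parameters $\mu=(\mu_1,\dots,\mu_p)$; we call the indices
$1,\dots,p$ \emph{cells}. Let $Z$ carry the remaining randomness, such as the jump sizes.
The three variables are independent, and we want to compute
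\[
 \ce=\E[f],\qquad f=f(G,N,Z),
\]
for a measurable payoff $f$. For $\chi=(\theta,\lambda)\in\cx=\R^d\times[0,\infty)^p$, let
$\P_\chi$ be the law under which $G$ has mean $\theta$, $N$ has parameter $\lambda$ and $Z$
is unchanged. Put
\[
 w_\chi=e^{-\theta\cdot G+|\theta|^2/2}\prod_{i=1}^p e^{\lambda_i-\mu_i}
 \Big(\frac{\mu_i}{\lambda_i}\Big)^{N_i}\in(0,\infty],\qquad F_\chi=f^2w_\chi,
\]
with $\mu_i/0=\infty$, $\infty^0=1$ and $0\cdot\infty=0$. Then $d\P_\chi/d\P=1/w_\chi$, so that
\begin{equation}\label{eq:IS}
 \E_\chi[h\,w_\chi]=\E[h;\,w_\chi<\infty]
\end{equation}
for $h$ nonnegative or integrable. When all the $\lambda_i$ are positive, $fw_\chi$ has mean
$\ce$ and variance $v(\chi)-\ce^2$ under $\P_\chi$, where $v(\chi)=\E[F_\chi]$. We write
\[
 v_\star=\inf_{\cx}v,\qquad \sigma_\star^2=v_\star-\ce^2 .
\]

\citet{BLL} minimize an average of $m$ copies of $F_\chi$, and then run a Monte Carlo method
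with $n$ new samples at the minimizer. Their main result, Theorem~3.4, is a central limit
theorem with the optimal variance.\footnote{Their statement prints $v_\star$ for this
variance. The term $-\ce^2$ appears in their Section~2.1.} It assumes that $d$, $p$ and $f$
are fixed and that $m\sim n^\beta$. The payoff must be continuous in $G$, have a moment of
order above $4$, and have a local supremum with a moment of order above $2$. In their
``full'' approach, however, $d$ and $p$ are proportional to the number of time steps. Does
the theorem persist when the grid is refined? Where does it break down, and can it be
repaired?

The method goes back to \citet{JL} in the Gaussian case. General limit theorems for adaptive
importance sampling are given by \citet{Bad} and \citet{DP}, and sample average approximation
is applied to L\'evy processes by \citet{JFX}. \citet{KL} refine the time grid and
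\citet{BHK} refine the cut-off of the small jumps, in both cases with a tilting parameter of
fixed dimension. Functional drifts are considered by \citet{LP} and \citet{ARS}, and
\citet{GT} choose a time dependent Esscher transform by large deviations. In growing
dimension, \citet{BSS} study Gaussian cross-entropy schemes, while \citet{CD} and
\citet{BFMS} find the sample size needed for consistency with a given sampling law.
\citet{BIPZ} bound the excess variance of empirically chosen control variates. We know of no
central limit theorem for the two stage method with a growing number of intensities.

Our answer involves the probabilities $q_i=\P(f\ne0,\,N_i\ge1)$ and the quantity
\begin{equation}\label{eq:rho}
 \rho_n=\min\Big(1,\frac{\sqrt n}{p}\Big)\sum_{i=1}^p(1-q_i)^m .
\end{equation}
On a regular grid, and under mild conditions on a nonnegative payoff,
Theorem~\ref{thm:main} shows that \emph{the central limit theorem with optimal variance holds
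if and only if $\rho_n\to0$}. For instance, if $f>0$ and $\mu_i=\Lambda/p$, the condition is
\[
 \frac{\Lambda m}{p}-\log\min(p,\sqrt n)\longrightarrow+\infty .
\]
For $m=n$, the transition occurs at $p\sim2\Lambda n/\log n$. The obstruction is specific to
jumps. A cell in which the first stage sees no jump with a nonzero payoff receives the
intensity zero, and this biases the second stage. The bias is a missing mass in the sense of
\citet{Good}, and its size is governed by the coupon collector problem \citep{ER}. The hard
part is to prove that nothing else goes wrong. At the threshold, a cell is visited only
$O(\log m)$ times and all the intensities are coupled through the optimization.

Section~\ref{sec:optimal} studies the empirical minimizer and bounds the probability that
one of its intensities is small. Section~\ref{sec:adap} contains the main theorem. It also
shows that a floor on the intensities removes the logarithmic barrier
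(Theorem~\ref{thm:floor}). Section~\ref{sec:apps} treats the Merton model and general L\'evy
processes.

\paragraph{Notations.}
\begin{itemize}
\item All of $d$, $p$, $\mu$, $f$, $m$ and the law of $Z$ may depend on $n$. Limits are taken
as $n\to\infty$, and always $m\to\infty$. We put $D=d+p$ and $\chi_0=(0,\mu)$.
\item $\P$ and $\E$ integrate over $(G,N,Z)$ only, any random parameter being frozen. $\bP$
and $\bE$ refer to the samples drawn by the algorithm, and so do $o_\bP$ and $O_\bP$.
\item $|\cdot|$ is the Euclidean norm or the cardinality, and $|\cdot|_1$ is the $\ell^1$
norm. For a set $B$ of cells, $N_B=\sum_{i\in B}N_i$ and $\mu(B)=\sum_{i\in B}\mu_i$.
\item $c$ and $C$ are positive constants which may change from line to line. They do not
depend on $n$ or on the cell.
\item $\dbl$ is the bounded Lipschitz distance, which metrizes convergence in law.
\end{itemize}

\section{Computing the importance sampling parameters}\label{sec:optimal}

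\subsection{Properties of the variance}

Our basic assumption is the following.
\begin{itemize}
\item[\Aone] There are $\gamma\in(0,1]$ and $\kappa\ge1$ such that
$\kappa^{-1}\le\|f\|_2\le\|f\|_{2+\gamma}\le\kappa$ for all $n$.
\end{itemize}
We set $\eta=\gamma/2$ and $r=(2+\gamma)^2/\gamma$. For $\chi,\chi'\in\cx$, define
\[
 \Delta(\chi,\chi')=\frac{|\theta-\theta'|^2}8+\frac12\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2,
 \qquad
 \chi\circ\chi'=\Big(\frac{\theta+\theta'}2,\big(\sqrt{\lambda_i\lambda'_i}\big)_i\Big),
\]
and $\Delta(\chi)=\Delta(\chi,\chi_0)$. Note that $\sqrt\Delta$ is a distance. When all the
$\lambda_i$ are positive, we also put
\[
 \Theta(\chi)=|\theta|^2+\sum_i\max\big(1,(\mu_i/\lambda_i)^r\big)\big(\sqrt{\lambda_i}-\sqrt{\mu_i}\big)^2 .
\]

\begin{lemma}\label{lem:basic}
Assume \Aone.
\begin{enumerate}
\item[(i)] The map $\chi\mapsto\log w_\chi$ is convex, and
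$w_{\chi\circ\chi'}=e^{-\Delta(\chi,\chi')}\sqrt{w_\chi w_{\chi'}}$.
\item[(ii)] If all the $\lambda_i$ are positive, then $\E[w_\chi^r]\le e^{C\Theta(\chi)}$ and
\[
 \E\big[F_\chi^{1+\eta/2}\big]+\E\big[|f|^{2+\eta}w_\chi^{1+\eta}\big]\le Ce^{C\Theta(\chi)} .
\]
\item[(iii)] There are constants $K_0$ and $C_0$ such that $\E[F_\chi\wedge K_0]\le\kappa^2+2$
implies $\Delta(\chi)\le C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point (i) is read off the definition of $w_\chi$. For (ii), the Gaussian and Poisson
generating functions give
\[
 \log\E[w_\chi^r]=\frac{r(r+1)}2|\theta|^2+\sum_i\mu_i\,\varphi(\lambda_i/\mu_i),
 \qquad \varphi(x)=x^{-r}-1+r(x-1).
\]
The ratio $\varphi(x)/(\sqrt x-1)^2$ is bounded on $[1/4,\infty)$ and is at most $4x^{-r}$ on
$(0,1/4)$. This proves the first bound. The second follows from
$w^{1+\eta/2}\le1+w^{1+\eta}$ and H\"older's inequality, since
$\frac{2+\eta}{2+\gamma}+\frac{1+\eta}r=1$.

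For (iii), the inequality $\kappa^{-2}\le t^2+\kappa^2\P(|f|\ge t)^{\gamma/(2+\gamma)}$ provides
$c_0>0$ with $\P(|f|\ge c_0)\ge c_0$. By (i) with $\chi'=\chi_0$, we have
$\E[w_\chi^{-1/2}]=e^{-\Delta(\chi)}$. Markov's inequality then gives
$\P(w_\chi<c_0^2e^{2\Delta(\chi)}/4)\le c_0/2$. Hence
\[
 \E[F_\chi\wedge K]\ge\frac{c_0}2\min\Big(K,\frac{c_0^4}4e^{2\Delta(\chi)}\Big),
\]
and it is enough to take $K_0=2(\kappa^2+3)/c_0$.
\end{proof}

For $\varepsilon\in(0,1)$, let $\chi^\varepsilon=(1-\varepsilon)\chi+\varepsilon\chi_0$. The map
$\chi\mapsto w_\chi$ is convex and $x\mapsto\sqrt{(1-\varepsilon)x^2+\varepsilon\mu_i}$ is
$1$-Lipschitz. Therefore
\begin{equation}\label{eq:shrink}
 w_{\chi^\varepsilon}\le(1-\varepsilon)w_\chi+\varepsilon,\qquad
 \Delta(\chi^\varepsilon,\chi'^{\,\varepsilon})\le\Delta(\chi,\chi'),\qquad
 \Theta(\chi^\varepsilon)\le8\varepsilon^{-r}\Delta(\chi).
\end{equation}
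In particular, allowing zero intensities does not change $v_\star$.

\subsection{Tracking the optimal parameter}

Let $(G^j,N^j,Z^j)_{1\le j\le m}$ be independent copies of $(G,N,Z)$, generating a
$\sigma$-field $\cg$. A superscript $j$ denotes evaluation at the $j$-th copy. We put
\[
 v_m(\chi)=\frac1m\sum_{j=1}^mF^j_\chi .
\]
Let $R(\chi)$ be the sum of the $F_\chi^j$ over a set of indices on which $f^j$ is not
identically zero. Then $R$ is positive, lower semicontinuous and tends to infinity at
infinity, so it has a minimizer $\chi'\in\cx$. By Lemma~\ref{lem:basic}(i) and the
Cauchy--Schwarz inequality,
$R(\chi')\le R(\chi\circ\chi')\le e^{-\Delta(\chi,\chi')}\sqrt{R(\chi)R(\chi')}$. Thus
\begin{equation}\label{eq:growth}
 R(\chi)\ge e^{2\Delta(\chi,\chi')}R(\chi')\qquad\text{for all }\chi\in\cx,
\end{equation}
and the minimizer is unique.

Let $\hc=(\hth,\hl)$ be the minimizer of $v_m$, with $\hc=0$ if all the $f^j$ vanish. Outside
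this last case, the first order conditions give
\begin{equation}\label{eq:foc}
 \hl_i=\sum_j\pi_jN_i^j,\qquad\text{where }\pi_j=\frac{F^j_{\hc}}{m\,v_m(\hc)} .
\end{equation}
We say that the cell $i$ is \emph{missed} if no $j$ satisfies both $f^j\ne0$ and $N^j_i\ge1$.
This has probability $(1-q_i)^m$, and it happens if and only if $\hl_i=0$. We denote by $B_0$
the set of missed cells. If $B_0$ is empty, $\hc$ is the minimizer over the open orthant used
by \citet{BLL}. Otherwise, provided some $f^j\neq0$, that minimizer does not exist, and by
\eqref{eq:growth} every minimizing sequence tends to $\hc$.

Only a lower bound on $v_m$ is needed uniformly in $\chi$, so we may truncate $F_\chi$. This
device is familiar from the small ball method, see \citet{KM}. We use the following classical
bound \citep[Theorem~8.3.23]{Ver}: over a class of sets of Vapnik--Chervonenkis dimension
$V\ge1$, the expected supremum of the difference between the empirical measure of $m$
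independent samples and their law is at most $C\sqrt{V/m}$, with $C$ absolute.

\begin{lemma}\label{lem:vc}
For every $K>0$,
\[
 \bE\Big[\sup_{\chi\in\cx}\Big|\frac1m\sum_jF^j_\chi\wedge K-\E[F_\chi\wedge K]\Big|\Big]\le CK\sqrt{D/m}.
\]
\end{lemma}

\begin{proof}
The map $\chi\mapsto F_\chi\wedge K$ is continuous on $\cx$, so we may restrict to countably
many $\chi$ with positive intensities. For these, $\{F_\chi>t\}$ is the intersection of
$\{f\ne0\}$ with a half-space in the variables $(\log f^2,G,N)$. Such sets form a class of
dimension at most $D+2$. We conclude by writing $F_\chi\wedge K=\int_0^K\ind{F_\chi>t}\,dt$.
\end{proof}

Let $\Omega_n$ be the event on which some $f^j$ is nonzero, $v_m(\hc)\le\kappa^2+1$ and
$\Delta(\hc)\le C_0$. The value $v(\hc)$ may well be infinite. The next result shows that any
slight modification of $\hc$ with controlled moments is nevertheless almost optimal.

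\begin{prop}\label{prop:opt}
Assume \Aone\ and $D=o(m)$. Then $\bP(\Omega_n)\to1$. Moreover, let $\tc$ be a
$\cg$-measurable parameter with positive intensities such that
\[
 w_{\tc}\le e^{\varepsilon_n}w_{\hc}\ \text{ identically},\qquad
 0\le\varepsilon_n=o_\bP(1),\qquad \Theta(\tc)=o_\bP\big(\log(m/D)\big),
\]
where $\varepsilon_n$ is $\cg$-measurable. Then $v(\tc)-v_\star\to0$ in probability.
\end{prop}

\begin{proof}
The weak law of large numbers holds for row-wise i.i.d.\ arrays bounded in $L^{1+\eta/2}$. So,
with probability tending to one, $v_m(\hc)\le v_m(\chi_0)\le\kappa^2+1$. Some $f^j$ is nonzero
with probability at least $1-(1-c_0)^m$. Lemma~\ref{lem:vc} gives
$\E[F_{\hc}\wedge K_0]\le v_m(\hc)+o_\bP(1)$, and Lemma~\ref{lem:basic}(iii) yields
$\bP(\Omega_n)\to1$.

Fix $\varepsilon\in(0,1)$ and choose a deterministic $\chi$, depending on $n$, with
$v(\chi)\le v_\star+\varepsilon$. Since $v_\star\le\kappa^2$, we have $\Delta(\chi)\le C_0$. By
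\eqref{eq:shrink} and Lemma~\ref{lem:basic}(ii), $F_{\chi^\varepsilon}$ is bounded in
$L^{1+\eta/2}$ uniformly in $n$. Therefore
\[
 v_m(\hc)\le v_m(\chi^\varepsilon)=v(\chi^\varepsilon)+o_\bP(1)\le v_\star+\varepsilon(1+\kappa^2)+o_\bP(1).
\]
As $\varepsilon$ is arbitrary, $v_m(\hc)\le v_\star+o_\bP(1)$. Finally, with $K=(m/D)^{1/4}$,
\begin{align*}
 v_\star\le v(\tc)&\le e^{\varepsilon_n}\E[F_{\hc}\wedge K]+K^{-\eta/2}\E\big[F_{\tc}^{1+\eta/2}\big]\\
 &\le e^{\varepsilon_n}\big(v_m(\hc)+O_\bP((D/m)^{1/4})\big)+C(D/m)^{\eta/8}e^{C\Theta(\tc)}
 \le v_\star+o_\bP(1). \qedhere
\end{align*}
\end{proof}

\subsection{Small empirical intensities}

We now work on a regular grid.
\begin{itemize}
\item[\Atwo] There is a function $\omega$ with $\omega(\varepsilon)\log(1/\varepsilon)\to0$ as
$\varepsilon\to0$ such that, for all $n$, all cells $i$ and all $\varepsilon\in(0,1]$,
\begin{enumerate}
\item[i.] $d\le\kappa p$ and $\kappa^{-1}\le p\mu_i\le\kappa$;
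\item[ii.] $q_i\ge\mu_i/\kappa$ and $\E[|f|;\,N_i\ge1]\le\kappa\mu_i$;
\item[iii.] $\P(0<|f|<\varepsilon,\ N_i\ge1)\le\omega(\varepsilon)\mu_i$.
\end{enumerate}
\end{itemize}
The first condition describes the full approach of \citet[Section~4.3]{BLL}. The second says
that a jump in a given cell neither kills the payoff nor makes its mean explode. The third
holds for digital payoffs, and whenever the nonzero values of $f$ have a bounded density near
$0$ given $N_i\ge1$. We shall use that $|\mu|_1\le\kappa$, $q_i\ge1/(\kappa^2p)$ and
$1-q_i\ge e^{-\mu_i}$.

Bounds such as Lemma~\ref{lem:vc} are too coarse to see a single cell. We use instead a
leave-out argument, in the spirit of \citet{BE} and \citet{EK}. The next lemma is
deterministic. It says that removing samples of small total weight hardly moves the
minimizer, and it needs no lower bound on the intensities.

\begin{lemma}\label{lem:stab}
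Assume that some $f^j$ is nonzero. Let $\cs\subset\{1,\dots,m\}$ satisfy
$s=\sum_{j\in\cs}\pi_j<1$, and let $\chi'=(\theta',\lambda')$ minimize
$R(\chi)=\sum_{j\notin\cs}F^j_\chi$. Then
\[
 2(1-s)\,\Delta(\hc,\chi')\le\sum_{j\in\cs}\pi_j\Big(|G^j-\hth|\,|\theta'-\hth|+|\lambda'|_1+|N^j|_1\Big).
\]
\end{lemma}

\begin{proof}
Discard the indices with $f^j=0$, and let $\chi_t=\hc+t(\chi'-\hc)$ for $t\in[0,1]$. If
$N^j_l\ge1$, then $\hl_l>0$. So $\log F^j_{\chi_t}$ has at $t=0$ the right derivative
\[
 a_j=(\hth-G^j)\cdot(\theta'-\hth)+|\lambda'|_1-|\hl|_1+\sum_{l:\,N^j_l\ge1}N^j_l\Big(1-\frac{\lambda'_l}{\hl_l}\Big),
\]
which is at most the bracket in the statement. The minimality of $\hc$ gives
$\sum_j\pi_ja_j\ge0$. A sum of log-convex functions is log-convex, so $t\mapsto\log R(\chi_t)$
is convex. Together with \eqref{eq:growth}, this gives
\[
 2\Delta(\hc,\chi')\le\log R(\hc)-\log R(\chi')\le-\frac1{1-s}\sum_{j\notin\cs}\pi_ja_j
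 \le\frac1{1-s}\sum_{j\in\cs}\pi_ja_j . \qedhere
\]
\end{proof}

The following proposition is the key estimate. Its second part says that an intensity is far
less likely to be tiny than to be exactly zero.

\begin{prop}\label{prop:small}
Assume \Aone\ and \Atwo.
\begin{enumerate}
\item[(i)] There are $t_0\in(0,1)$ and $c_\star>0$ such that
$\bP(\hl_i<t_0\mu_i,\ \Omega_n)\le e^{-c_\star m/p}$ for all $n$ and $i$.
\item[(ii)] If $m/p=O(\log m)$, then for every $a>0$, uniformly in $i$,
\[
 \bP\big(0<\hl_i<m^{-a}\mu_i,\ \Omega_n\big)=o\big((1-q_i)^m\big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Fix a cell $i$ and a level $\tau\ge1$. In Steps 1 and 2, the constants do not depend on
$\tau$. Let $\cs$ be the set of indices whose sample falls in
\[
 A=\big\{N_i\ge1,\ |f|\ge1/\tau,\ |N|_1\le\tau,\ |G|^2\le\tau p\big\}.
\]
Let $\chi'$ be the minimizer computed from the samples outside $\cs$, with $\chi'=0$ if their
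payoffs all vanish. Put $C_1=2C_0+2$ and
\[
 \Psi=e^{\theta'\cdot G}\prod_{l\ne i}\big(1+2\lambda'_l/\mu_l\big)^{N_l}.
\]
Call $j\in\cs$ \emph{useful} if $\Psi^j\le\tau$ or if $\Delta(\chi')>C_1$. Let $U$ be the number
of useful indices.

\medskip\noindent\emph{Step 1. There is $c_1\in(0,1)$ such that, for $0<t\le c_1\tau^{-2}$,}
\begin{equation}\label{eq:few}
 U\le C\,t\,\tau^3\,m/p\qquad\text{on }\Omega_n\cap\{\hl_i<t\mu_i\}.
\end{equation}
On this event, \eqref{eq:foc} gives $s=\sum_{j\in\cs}\pi_j\le\hl_i\le\kappa t/p$, and $s\le1/8$
if $c_1$ is small. Since $\Delta(\hc)\le C_0$ and $|\mu|_1\le\kappa$, both $|\hth|$ and
$|\hl|_1$ are at most $C$. Write $\Delta'=\Delta(\hc,\chi')$. We have
$|\theta'-\hth|\le\sqrt{8\Delta'}$ and $|\lambda'|_1\le2|\hl|_1+4\Delta'$. Lemma~\ref{lem:stab}
and the definition of $A$ yield
\[
 \Delta'\le s\big(C\sqrt{\tau p\,\Delta'}+C\tau+4\Delta'\big).
\]
As $4s\le1/2$, it follows that
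\[
 \Delta'\le C(s^2\tau p+s\tau)\le\frac{Ct\tau}p\le\frac{Cc_1}{\tau p}.
\]
For $c_1$ small enough, this has three consequences:
\begin{itemize}
\item $\Delta'\le1$, so $\Delta(\chi')\le C_1$ and every useful $j$ satisfies $\Psi^j\le\tau$;
\item $|G^j\cdot(\hth-\theta')|\le\sqrt{8\tau p\,\Delta'}\le1$ for all $j\in\cs$;
\item $\hl_l\le2\lambda'_l+4\Delta'\le2\lambda_l'+\mu_l$ for all cells $l$.
\end{itemize}
Since also $\hl_i<\mu_i$, every useful $j$ satisfies
\[
 F^j_{\hc}\ge\tau^{-2}e^{-1-\kappa}/\Psi^j\ge c\tau^{-3}.
\]
On $\Omega_n$ we have $v_m(\hc)\le\kappa^2+1$, so $\pi_j\ge c\tau^{-3}/m$ for these $j$. Summing
over them and using $s\le\kappa t/p$ proves \eqref{eq:few}.

\medskip\noindent\emph{Step 2. $U$ stochastically dominates a binomial variable with
parameters $m$ and}
\[
 q_i^\tau=\Big(q_i-\mu_i\big(\omega(1/\tau)+C/\tau\big)\Big)_+ .
\]
By Markov's inequality,
\[
 \P(N_i\ge1,\,|G|^2>\tau p)\le\frac{\kappa\mu_i}\tau,\qquad
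 \P(N_i\ge1,\,|N|_1>\tau)\le\frac{\E[N_i|N|_1]}\tau\le\frac{(1+\kappa)\mu_i}\tau .
\]
With \Atwo-iii, this gives $\P(A)\ge q_i-\mu_i(\omega(1/\tau)+C/\tau)$. Now condition on $\cs$
and on the samples outside $\cs$. Then $\chi'$ is fixed, and the samples in $\cs$ are i.i.d.\
with law $\P(\cdot\,|A)$. If $\Delta(\chi')>C_1$, they are all useful. Otherwise,
\[
 \E[\Psi;\,N_i\ge1]=\P(N_i\ge1)\exp\Big(\frac{|\theta'|^2}2+2\sum_{l\ne i}\lambda'_l\Big)\le C\mu_i,
\]
so that $\P(A\cap\{\Psi>\tau\})\le C\mu_i/\tau$. In both cases the indices of $\cs$ are useful
independently, each with probability at least $(1-C\mu_i/(\tau\P(A)))_+$. The claim follows
because $|\cs|$ is binomial with parameters $m$ and $\P(A)$.

\medskip\noindent\emph{Step 3.} For (i), choose a constant $\tau$ so large that
$q_i^\tau\ge q_i/2$. Then choose $t_0\le c_1\tau^{-2}$ so small that the bound in
\eqref{eq:few} is at most $mq_i/4$. By \Atwo, both choices are independent of $n$ and $i$.
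Chernoff's inequality gives $\bP(U\le mq_i/4)\le e^{-mq_i/16}$, and $q_i\ge1/(\kappa^2p)$.

For (ii), take $t=m^{-a}$ and $\tau=m^{a/4}$. For large $n$, we have $t\le c_1\tau^{-2}$ and the
bound in \eqref{eq:few} is less than $1$. So $U=0$ on the event under study. This event is
disjoint from $\{i\in B_0\}$, on which $U=0$ as well. Its probability is therefore at most
\[
 \bP(U=0)-\bP(i\in B_0)\le(1-q_i^\tau)^m-(1-q_i)^m
 \le(1-q_i)^m\big(e^{Cm(q_i-q_i^\tau)}-1\big),
\]
where we used $1-q_i\ge e^{-\kappa}$. Finally,
$m(q_i-q_i^\tau)\le C(\omega(m^{-a/4})+m^{-a/4})\log m\to0$.
\end{proof}

We shall also need lower bounds on the effect of the missed cells. Let
$e_n=\bE|B_0|=\sum_i(1-q_i)^m$.

\begin{lemma}\label{lem:missed}
Assume \Atwo.
\begin{enumerate}
\item[(i)] There is $c>0$ such that $\P(|f|\ge c,\,N_B\ge1)\ge c|B|/p$ for every set $B$ of cells.
\item[(ii)] If $\inf_ne_n>0$, then $\inf_n\bP(|B_0|\ge e_n/2)>0$.
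\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $\varepsilon$ with $\omega(\varepsilon)\le1/(2\kappa)$. Then
$\E[N_B;\,|f|\ge\varepsilon]\ge\mu(B)/(2\kappa)$, while $\E[N_B^2]\le(1+\kappa)\mu(B)$. By the
Cauchy--Schwarz inequality, $\P(|f|\ge\varepsilon,\,N_B\ge1)\ge c\mu(B)$.

(ii) For $i\ne l$, we have $\P(N_i\ge1,N_l\ge1)\le\kappa^2/p^2$. So both cells are missed with
probability at most
\[
 \big((1-q_i)(1-q_l)+\kappa^2/p^2\big)^m\le(1-q_i)^m(1-q_l)^me^{Cm/p^2}.
\]
Since $c\le e_n\le pe^{-m/(\kappa^2p)}$, the ratio $m/p^2$ is bounded. Hence
$\bE[|B_0|^2]\le e_n+Ce_n^2\le Ce_n^2$, and the Paley--Zygmund inequality concludes.
\end{proof}

\section{Adaptive Monte Carlo}\label{sec:adap}

We study the algorithm of \citet{BLL}.

\begin{algo}\label{algo}\hfill
\begin{description}
\item[First stage.] Draw $m$ samples under $\P$ and compute $\hc$.
\item[Second stage.] Given $\cg$, draw $n$ independent samples under $\P_{\hc}$. Return the
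average $M_n$ of the corresponding values of $fw_{\hc}$.
\end{description}
\end{algo}

By \eqref{eq:IS}, the conditional bias is given by
\[
 \bE[M_n\,|\,\cg]=\ce-b_n,\qquad b_n=\E[f;\,N_{B_0}\ge1].
\]
We say that the \emph{optimal central limit theorem} holds if
\begin{equation}\label{eq:clt}
 \dbl\Big(\law\big(\sqrt n(M_n-\ce)\big),\ \cn(0,\sigma_\star^2)\Big)\longrightarrow0 .
\end{equation}
When $\sigma_\star$ converges, this is the usual convergence in law.

\subsection{Central limit theorem}

\begin{thm}\label{thm:main}
Assume \Aone, \Atwo\ and $\log m=O(\log n)$. Let $\rho_n$ be defined by \eqref{eq:rho}.
\begin{enumerate}
\item[(i)] If $\rho_n$ is bounded, then
$\dbl\big(\law(\sqrt n(M_n-\ce+b_n)\,|\,\cg),\ \cn(0,\sigma_\star^2)\big)\to0$ in probability.
\item[(ii)] If $\rho_n\to0$, the optimal central limit theorem holds.
\item[(iii)] If $f\ge0$, the optimal central limit theorem holds only if $\rho_n\to0$, and
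$\sqrt n(M_n-\ce)$ is tight only if $\rho_n$ is bounded.
\end{enumerate}
\end{thm}

We use two tools. The first is an inequality of \citet[Theorem~1]{Fei}: if $X_1,\dots,X_n$ are
independent and nonnegative with mean $1$, then $X_1+\dots+X_n<n+1$ with probability at least
$1/13$. The second is a conditional form of Lyapunov's theorem.

\begin{lemma}\label{lem:lyap}
Given $\cg$, let $Y_1,\dots,Y_n$ be i.i.d. Assume that
$\operatorname{Var}(Y_1|\cg)-\sigma_\star^2$ and $n^{-\eta/2}\bE[|Y_1|^{2+\eta}|\cg]$ tend to
$0$ in probability, and that $\sigma_\star$ is bounded. Then, in probability,
\[
 \dbl\Big(\law\Big(\frac1{\sqrt n}\sum_{j=1}^n\big(Y_j-\bE[Y_1|\cg]\big)\,\Big|\,\cg\Big),\ \cn(0,\sigma_\star^2)\Big)\to0 .
\]
\end{lemma}

\begin{proof}
From any subsequence, extract one along which both limits hold almost surely and
$\sigma_\star$ converges. Apply Lyapunov's theorem to the conditional laws, or Chebyshev's
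inequality if the limit of $\sigma_\star$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B'$ be a random set of cells and $\varepsilon>0$. The inequality
$\sqrt n\,\mu(B')>\varepsilon$ forces $|B'|\ge\max(1,\varepsilon p/(\kappa\sqrt n))$. Hence
\begin{equation}\label{eq:markov}
 \bP\big(\sqrt n\,\mu(B')>\varepsilon,\ \Omega_n\big)\le C_\varepsilon\min\Big(1,\frac{\sqrt n}p\Big)\,\bE\big[|B'|;\,\Omega_n\big].
\end{equation}

\noindent\emph{Proof of (i).} We first check that
\begin{equation}\label{eq:mp}
 m/p\ge c\log m\qquad\text{for large }n.
\end{equation}
This is clear if $p\le\sqrt m$. Otherwise $\min(p,\sqrt n)\ge m^c$, because
$\log m=O(\log n)$, and \eqref{eq:mp} follows from $\rho_n\ge\min(p,\sqrt n)e^{-\kappa m/p}$. In
particular $D=o(m)$ and $\bP(\Omega_n)\to1$.

By \eqref{eq:mp} and Proposition~\ref{prop:small}(i), there is $\beta>0$ such that the set
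$B_2=\{i:\hl_i<t_0\mu_i\}$ satisfies $\mu(B_2)=O_\bP(m^{-\beta})$. Let
\[
 a=\frac\beta{2r},\qquad B=\{i:\hl_i<m^{-a}\mu_i\},\qquad B_1=B\setminus B_0 .
\]
For large $n$, we have $B_0\subset B\subset B_2$. We claim that
\begin{equation}\label{eq:B1}
 \sqrt n\,\mu(B_1)\to0\quad\text{in probability.}
\end{equation}
Passing to subsequences, we may assume that either $c_\star m/p\ge2\log m$ for all $n$, or
$m/p=O(\log m)$. In the first case, $\bP(B_2\ne\emptyset,\Omega_n)\le pm^{-2}\to0$. In the
second case, Proposition~\ref{prop:small}(ii) gives $\bE[|B_1|;\Omega_n]=o(e_n)$, so the right
hand side of \eqref{eq:markov} with $B'=B_1$ is $o(\rho_n)$. This proves \eqref{eq:B1}.

Let $\tc$ be obtained from $\hc$ by replacing $\hl_i$ with $\mu_i$ for $i\in B$, and let
$\varepsilon_n=\sum_{i\in B}(\mu_i-\hl_i)$. Then $0\le\varepsilon_n\le\mu(B)=o_\bP(1)$, and
$w_{\tc}\le e^{\varepsilon_n}w_{\hc}$ with equality on $\{N_B=0\}$. Moreover,
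\[
 \Theta(\tc)\le8t_0^{-r}\Delta(\hc)+m^{ar}\mu(B_2)=O_\bP(1).
\]
By Proposition~\ref{prop:opt}, $v(\tc)=v_\star+o_\bP(1)$.

We split the summand $fw_{\hc}$ into $Y'=fw_{\hc}\ind{N_B=0}$ and $Y''=fw_{\hc}\ind{N_B\ge1}$.
Recall that $\P(N_B\ge1)\le\mu(B)=o_\bP(1)$. Equation~\eqref{eq:IS},
Lemma~\ref{lem:basic}(ii) and H\"older's inequality give
\begin{align*}
 \E_{\hc}[Y']&=\E[f;\,N_B=0]=\ce+o_\bP(1),\\
 \E_{\hc}[Y'^2]&=e^{-\varepsilon_n}\big(v(\tc)-\E[F_{\tc};\,N_B\ge1]\big)=v_\star+o_\bP(1),\\
 \E_{\hc}[|Y'|^{2+\eta}]&\le\E\big[|f|^{2+\eta}w_{\tc}^{1+\eta}\big]=O_\bP(1).
\end{align*}
So Lemma~\ref{lem:lyap} applies to $Y'$. The variance of $Y''$ may be huge, but
\[
 \E_{\hc}[|Y''|]=\E[|f|;\,N_{B_0}=0,\,N_{B_1}\ge1]\le\kappa\,\mu(B_1).
\]
The centered average of the $Y''$, multiplied by $\sqrt n$, thus has a conditional $L^1$ norm
at most $2\kappa\sqrt n\,\mu(B_1)$. This tends to $0$ by \eqref{eq:B1}. Since
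$\E_{\hc}[Y'+Y'']=\ce-b_n$, point (i) follows.

\medskip\noindent\emph{Proof of (ii).} We have $|b_n|\le\kappa\mu(B_0)$, and the right hand side
of \eqref{eq:markov} with $B'=B_0$ is at most $C_\varepsilon\rho_n$. So $\sqrt n\,b_n\to0$ in
probability, and (i) gives \eqref{eq:clt}.

\medskip\noindent\emph{Proof of (iii).} Let $f\ge0$, so that $b_n\ge0$. We work along a
subsequence on which $\rho_n\to\rho\in(0,\infty]$. As $e_n\ge\rho_n$, both parts of
Lemma~\ref{lem:missed} apply. The first gives $b_n\ge c|B_0|/p$. Since
$\sqrt n\,e_n/p\ge\rho_n$, the second gives
\begin{equation}\label{eq:bias}
 \bP\big(\sqrt n\,b_n\ge c\rho_n\big)\ge c .
\end{equation}

Suppose that $\rho<\infty$, and let $\xi$ be a standard normal variable independent of $\cg$.
By (i),
\[
 \bE\big[\arctan\big(\sqrt n(M_n-\ce)\big)\big]=\bE\big[\arctan(\sigma_\star\xi-\sqrt n\,b_n)\big]+o(1).
\]
The function $x\mapsto\bE[\arctan(\sigma\xi-x)]$ vanishes at $0$ and is strictly decreasing. It
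is also continuous in $\sigma\in[0,\kappa]$. By \eqref{eq:bias}, the right hand side above has
a negative upper limit. Under \eqref{eq:clt}, the left hand side would tend to $0$. So
\eqref{eq:clt} fails.

Suppose that $\rho=\infty$. Given $\cg$, the summands of $M_n$ are i.i.d.\ and nonnegative with
mean $\ce-b_n\le\kappa$. By Feige's inequality, $M_n\le(\ce-b_n)(1+1/n)$ with conditional
probability at least $1/13$. With \eqref{eq:bias}, we obtain
\[
 \bP\big(\sqrt n(M_n-\ce)\le-c\rho_n+\kappa/\sqrt n\big)\ge c/13 .
\]
So $\sqrt n(M_n-\ce)$ is not tight, and \eqref{eq:clt} fails again.
\end{proof}

\begin{rem}[Fixed dimension]
If $m/(p\log m)\to\infty$, the proof uses neither Proposition~\ref{prop:small}(ii) nor the
condition $\log m=O(\log n)$, and $\omega(\varepsilon)\to0$ suffices in \Atwo. Now fix $d$, $p$
and $f\in L^{2+\gamma}$ with all $q_i>0$. These weaker hypotheses then hold automatically, so
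\eqref{eq:clt} is true for every $m\to\infty$. This recovers Theorem~3.4 of \citet{BLL}
without continuity, fourth moment or condition on a supremum. For their linearly constrained
parameters, the same conclusion follows from Lemmas~\ref{lem:basic}(ii) and~\ref{lem:lyap}
and the almost sure convergence in their Proposition~2.4. We claim no novelty for this fixed
dimensional case; compare \citet{Bad} and \citet{DP}.
\end{rem}

\subsection{Practical implementation: a floor on the intensities}

A numerical optimizer stops at small positive intensities on the missed cells, which makes the
estimator formally unbiased. This alone does not help. If these intensities have total mass
$o(1/n)$, then with probability tending to one the second stage sees no jump in $B_0$, and
$M_n$ is only multiplied by $1+o(1/n)$. A floor which vanishes slowly does help. It plays the
role of the defensive mixtures of \citet{Hes}, but it keeps the sampling law Gaussian and
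Poisson.

\begin{thm}\label{thm:floor}
Assume only \Aone\ and $d+p=o(m)$. Let $\delta_n\in(0,1]$ satisfy
\[
 \delta_n\to0,\qquad \log(1/\delta_n)=o\big(\log\log\min(n,m/D)\big).
\]
Run the second stage of Algorithm~\ref{algo} with
$\tc=\big(\hth,(\max(\hl_i,\delta_n\mu_i))_i\big)$ in place of $\hc$. Then the estimator is
unbiased, $v(\tc)-v_\star\to0$ in probability, and the optimal central limit theorem holds.
\end{thm}

For example, $\delta_n=1/\log\log\min(n,m/D)$ is admissible for large $n$, whatever $f$ and
$\gamma$. The $\mu_i$ are arbitrary here, and their sum may tend to infinity.

\begin{proof}
The intensities are positive, so the estimator is unbiased by \eqref{eq:IS}. Let
$B=\{i:\hl_i<\delta_n\mu_i\}$. Then $w_{\tc}\le e^{\delta_n\mu(B)}w_{\hc}$. Once
$\delta_n\le1/4$, each $i\in B$ contributes at least $\mu_i/8$ to $\Delta(\hc)$, so
$\mu(B)\le8C_0$ on $\Omega_n$. On the same event,
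\[
 \Theta(\tc)\le8\delta_n^{-r}\Delta(\tc)\le8C_0\,\delta_n^{-r}=o\big(\log\min(n,m/D)\big).
\]
Proposition~\ref{prop:opt} gives $v(\tc)-v_\star\to0$. Lemma~\ref{lem:basic}(ii) gives
$\E_{\tc}[|fw_{\tc}|^{2+\eta}]\le Ce^{C\Theta(\tc)}=n^{o(1)}$ on $\Omega_n$. We conclude with
Lemma~\ref{lem:lyap}.
\end{proof}

\begin{rem}
The condition $p=o(m)$ cannot be relaxed. Assume \Atwo, $\delta_n\to0$ and $p\ge\alpha m$ for
some $\alpha>0$. Then $e_n\ge pe^{-\kappa/\alpha}$. By Lemma~\ref{lem:missed}, with
$\bP$-probability at least $c$ we have $\P(|f|\ge c,\,N_{B_0}\ge1)\ge c$. On $\{N_{B_0}\ge1\}$,
we have $w_{\tc}\ge e^{-\kappa}w'/\delta_n$, where $w'$ collects the factors of $w_{\tc}$ not
indexed by $B_0$. Since $\E[1/w']=1$, we have $\P(w'<u)\le u$ for all $u>0$. Hence
$v(\tc)\ge c/\delta_n\to\infty$ with probability at least $c$.
\end{rem}

\section{Application to jump processes in finance}\label{sec:apps}

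\subsection{Jump diffusion processes}

Consider the Merton model
\[
 S_t=S_0\exp\Big(\alpha t+\varsigma W_t+\sum_{k=1}^{\Pi_t}\zeta_k\Big),\qquad t\le T .
\]
Here $W$ is a Brownian motion, $\varsigma>0$, $\Pi$ is a Poisson process with
$\E[\Pi_T]=\Lambda>0$, and $\zeta,\zeta_1,\zeta_2,\dots$ are i.i.d.\ nondegenerate normal
variables. On the grid $t_k=kT/J$, let $G$ and $N$ be the normalized increments of $W$ and the
increments of $\Pi$, and let $Z=(\zeta_k)_k$. Thus $d=p=J$ and $\mu_i=\Lambda/J$. We take the
down and out call
\[
 f=(S_T-\mathsf K)_+\ind{\min_{k\le J}S_{t_k}>\mathsf B},\qquad \mathsf K>0,\quad 0\le\mathsf B<S_0,
\]
which is discontinuous when the barrier is active.

\begin{cor}
Let $J=J(n)$ be arbitrary and $\log m=O(\log n)$. Algorithm~\ref{algo} satisfies the optimal
central limit theorem if and only if $\rho_n\to0$. For $\mathsf B=0$, with
$\varpi=\P(S_Te^\zeta>\mathsf K)$, this condition is equivalent to
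\begin{equation}\label{eq:merton}
 \frac{\Lambda\varpi\,m}J-\log\min(J,\sqrt n)\longrightarrow+\infty .
\end{equation}
\end{cor}

\begin{proof}
The payoff lies between its continuously monitored version and $S_T$, which gives \Aone.
Consider the event on which the path has a single jump, this jump is positive and falls in the
cell $i$, and $S_0e^{\alpha t+\varsigma W_t}$ stays above $\mathsf B$ and ends above
$\mathsf K$. It has probability at least $c\mu_i$, so $q_i\ge c\mu_i$. Next,
$\E[f;N_i\ge1]\le\E[S_TN_i]=\mu_i\E[S_T]\E[e^\zeta]$. Given the jumps, $\log S_T$ is normal with
variance $\varsigma^2T$, so \Atwo-iii holds with
$\omega(\varepsilon)=\varepsilon/(\mathsf K\varsigma\sqrt{2\pi T})$. Theorem~\ref{thm:main}
applies.

If $\mathsf B=0$, then $\E[N_i;S_T>\mathsf K]=\mu_i\varpi$, and therefore
$q_i=\Lambda\varpi/J+O(J^{-2})$. Along subsequences with $m/J^2\to0$, the left hand side of
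\eqref{eq:merton} equals $-\log\rho_n+o(1)$. Along subsequences with $m/J^2\ge c$, both
\eqref{eq:merton} and $\rho_n\to0$ hold.
\end{proof}

For $m=n$ and $\mathsf B=0$, the theorem thus holds when
$J\le(2\Lambda\varpi-\varepsilon)n/\log n$ and fails when
$J\ge(2\Lambda\varpi+\varepsilon)n/\log n$. With the floor, it holds whenever $J=o(n)$.

\subsection{L\'evy processes and the best deterministic change of measure}

We now identify the limit of $\sigma_\star^2$ as the grid is refined. Let $W$ be a Brownian
motion on $[0,T]$ with values in $\R^I$, and let $H=L^2([0,T];\R^I)$. Let $\Pi$ be a Poisson
random measure with $\sigma$-finite intensity $\nu$ on a Polish space $E$. Let $\zeta$ be a
further random variable, the three being independent. For a L\'evy process, take
$E=[0,T]\times(\R^I\setminus\{0\})$ and let $\nu$ be the product of the Lebesgue and L\'evy
measures. To leave the law of the jump sizes unchanged, put them in $\zeta$ instead.

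Let $\mathcal H$ be the set of pairs $\chi=(\theta,\ell)$ with $\theta\in H$, $\ell\ge0$ and
$\sqrt\ell-1\in L^2(\nu)$, and put
\[
 \Delta(\chi,\chi')=\frac18\|\theta-\theta'\|_H^2+\frac12\int_E\big(\sqrt\ell-\sqrt{\ell'}\big)^2d\nu .
\]
Under $\P_\chi$, the process $W$ has drift $\theta$ and $\Pi$ has intensity $\ell\nu$.

A finite dimensional subspace of $H$ and disjoint sets $E_1,\dots,E_p$ of finite positive
measure define a \emph{model}. Its parameters are the $\chi$ for which $\theta$ lies in the
subspace, and $\ell$ is constant on each $E_i$ and equal to $1$ elsewhere. A model fits our
framework. The vector $G$ consists of the Wiener integrals of an orthonormal basis, and
$N_i=\Pi(E_i)$. The variable $Z$ contains $\zeta$, the rest of $W$, the positions of the points
in the $E_i$, and the points outside. The two definitions of $\Delta$ agree.

Any two parameters of this kind belong, up to null sets, to a common model. By
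Lemma~\ref{lem:basic}(i), their densities $L_\chi=1/w_\chi$ satisfy
\[
 \E\big[(\sqrt{L_\chi}-\sqrt{L_{\chi'}})^2\big]=2-2e^{-\Delta(\chi,\chi')}.
\]
Such parameters are dense in $\mathcal H$, so $\chi\mapsto L_\chi$ extends to a continuous map
from $\mathcal H$ to $L^1(\P)$. The extension is the density of $\P_\chi$, because the laws of
the Wiener integrals and of the counts on sets of finite measure depend continuously on
$\chi$. For a functional $X$ of $(W,\Pi,\zeta)$, the best possible second moment is
\[
 V_\star=\inf_{\chi\in\mathcal H}\E[X^2/L_\chi],\qquad\text{with }0/0=0 .
\]

Call a sequence of models \emph{exhaustive} if every $\theta\in H$ is a limit of elements of
their subspaces, and every function of $L^2(\nu)$ is a limit of linear combinations of the
indicators of their sets $E_i$.

\begin{thm}\label{thm:levy}
Let $X_n$ be functionals of $(W,\Pi,\zeta)$ which are bounded in $L^{2+\gamma}$ and converge in
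$L^2$ to $X\ne0$. Take an exhaustive sequence of models, and use the payoff $X_n$ in the $n$-th
model. Then $v_\star\to V_\star$. Consequently, if $d+p=o(m)$, the estimator of
Theorem~\ref{thm:floor} satisfies
\[
 \sqrt n\,\big(M_n-\E[X_n]\big)\xrightarrow[n\to+\infty]{law}\cn\big(0,\,V_\star-\E[X]^2\big).
\]
The same limit holds without a floor under the assumptions of Theorem~\ref{thm:main}(ii).
\end{thm}

\begin{proof}
Assumption \Aone\ holds for large $n$, so only $v_\star\to V_\star$ needs a proof. Fix
$\varepsilon\in(0,1)$, and define $\chi^\varepsilon$ on $\mathcal H$ as before, with
$\chi_0=(0,1)$.

Let $\chi\in\mathcal H$. Approximate $\theta$ and $\sqrt\ell-1$, truncating the latter
approximation from below at $-1$. This gives $\chi_n$ in the $n$-th model with
$\Delta(\chi_n,\chi)\to0$. By the Lipschitz bound behind \eqref{eq:shrink},
$\Delta(\chi_n^\varepsilon,\chi^\varepsilon)\to0$, and $\Theta(\chi_n^\varepsilon)$ is bounded.
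By Lemma~\ref{lem:basic}(ii) and Fatou's lemma, $L_{\chi^\varepsilon}>0$ almost surely. The
variables $X_n^2/L_{\chi_n^\varepsilon}$ are bounded in $L^{1+\eta/2}$ and converge in
probability to $X^2/L_{\chi^\varepsilon}$. Letting $n\to\infty$ along a subsequence in the first
inequality of \eqref{eq:shrink} gives
$1/L_{\chi^\varepsilon}\le(1-\varepsilon)/L_\chi+\varepsilon$. Therefore
\[
 \limsup v_\star\le\E[X^2/L_{\chi^\varepsilon}]\le\E[X^2/L_\chi]+\varepsilon\,\E[X^2],
\]
and $\limsup v_\star\le V_\star$.

Conversely, choose $\chi_n$ in the $n$-th model with $v(\chi_n)\le v_\star+\varepsilon$. Then
$\Delta(\chi_n)\le C_0$, so $w_{\chi_n^\varepsilon}$ is bounded in $L^r$. The conjugate exponent
$r'$ of $r$ is less than $1+\gamma/2$, so $X_n^2\to X^2$ in $L^{r'}$ by interpolation. Hence
\[
 V_\star\le\E[X^2w_{\chi_n^\varepsilon}]\le v(\chi_n^\varepsilon)+o(1)\le v_\star+\varepsilon(1+\kappa^2)+o(1),
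\]
and $V_\star\le\liminf v_\star$.
\end{proof}

The payoff $X_n$ may include a time discretization and a cut-off of the small jumps. The
centering can be replaced by $\E[X]$ when the error of these approximations is
$o(n^{-1/2})$ in mean.

\section{Conclusion}

We have extended the central limit theorem for two stage importance sampling to a growing
number of drifts and intensities, and we have found its exact range for nonnegative payoffs on
regular grids. Up to and within the critical window, the only defect of the method is the bias
due to missed cells. A slowly vanishing floor removes this bias, allows $o(m)$ parameters, and
attains the best variance among deterministic changes of the characteristics. These results
are asymptotic. We have not determined the threshold of the algorithm without a floor when the
cells have very unequal masses, or when $d$ is much larger than $p$.

\end{document}
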